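# Minimax Limits of Causal Effect Transport across Networks with Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2026) transport causal effects from an experimental network to a target network, and obtain root-$n$ inference under a limited-dependence condition. We determine how far that rate can be extended. We work in their outcome model, with bounded outcomes, i.i.d. covariates from one unrestricted law, and Bernoulli assignment with overlap $\delta$. For every pair of networks, the minimax root mean squared error for the population effect lies between $\Gamma/3$ and $2\Gamma/\sqrt\delta$, where $\Gamma$ is the value of a semidefinite program built from the two graphs. For Chung–Lu networks of equal size with degree exponents in $(2,3)$, we find the order of $\Gamma$, up to a logarithm on the boundary of the root-$n$ region. An experiment on the target network itself attains the root-$n$ rate when the exponent exceeds $(3+\sqrt3)/2$, and no estimator attains it below that value. In the lower range, an experiment on a lighter-tailed network is polynomially more accurate. We also identify, within a factor of eight in $\Gamma$, the best source of a given size for any target.

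## 1 Introduction

Under interference, a person's outcome responds to the treatments and attributes of their friends. A few well-connected people therefore enter many outcomes at once, and an experiment can hold much less information than its size suggests. This matters when its findings are carried to another population.

Du et al. (2026) give a framework for that task. Outcomes depend on a node's treatment, its neighbour treatment level, its covariates, its degree, and the average covariates of its neighbours. Their estimator, TranCE, has a root-$n$ guarantee under overlap, a product-rate condition on the nuisance errors, and limited dependence. They also observe that its error grows with a structural gap between the networks, and suggest a closer source when the gap is large. Two questions remain: how much dependence can any estimator tolerate, and is a closer source a better one?

Consider two towns of $n=8m+1$ people, with $m\ge2$. The first consists of a star with $4m$ leaves and a cycle of length $4m$. In the second, a hub is joined to $2m$ leaves and to both ends of $m$ disjoint edges. Its other residents form a matching on $2m$ nodes and a cycle of length $2m$. The degree sequences are identical, and we want the population effect for the first town's network.

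An experiment in the first town has minimax error of constant order. Every leaf has the same friend, so the experiment reveals how leaves respond at only one value of that friend's covariates. An experiment in the second town has error $O(n^{-1/2})$.

We show that one quantity governs this phenomenon for all networks. Our results assume bounded outcomes, i.i.d. covariates with a common unrestricted law, and Bernoulli assignment with treatment overlap. We make three contributions.

- We define a *transport index* $\Gamma$ from the two graphs, and prove that it equals the minimax error up to constants that depend only on the overlap (Theorem 1). The lower bound holds for every assignment design. No restriction is placed on the degrees.
- We find the smallest index that a source with at most $n$ nodes can achieve, within a factor of eight (Theorem 2).
- We derive the minimax exponent for Chung–Lu networks with degree exponents in $(2,3)$ (Theorem 3). It shows that a network can be a polynomially suboptimal source for itself. When source and target share an exponent, TranCE is polynomially suboptimal even with exact nuisances (Proposition 2).

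## 2 Related Work

We discuss four groups of results. To our knowledge, none gives the minimax error of transport between two networks.

**Transport under interference.** Our model and estimand come from Du et al. (2026). Hoshino (2025) bounds policy effects when the target network is unobserved. Loomba and Eckles (2026) use Fourier expansions to move between assignment policies on one population. Bhadra and Schweinberger (2025) illustrate by simulation how hubs threaten external validity.

**Estimation on a single network.** Ogburn et al. (2017) study effects averaged over random covariates. They treat hubs by conditioning on them, which changes the estimand. Emmenegger et al. (2022) obtain root-$n$ inference when the dependency graph has maximum degree $o(n^{1/4})$. Our scale-free networks have degrees above $n^{1/2}$.

**Minimax theory for network experiments.** Kandiros, Harshaw, and Sävje (2026) and Karwa and Airoldi (2026) bound design-based minimax risks on one network. Their bounds match in several settings, though not in general. The difficulty they study is that some potential outcomes cannot be observed together. Our lower bound persists when every potential outcome in the source is revealed, because it comes from shared covariates.

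**Techniques.** Proving near-optimality of linear estimators by duality follows Donoho (1994). Our variance bound uses the decomposition of Hoeffding (1948), as is standard for incomplete U-statistics (Blom 1976). Lemma 1 shares each component equally among its variables, as Shapley effects do (Owen 2014). The lower bound uses the Gaussian limit of wide random-feature models (Neal 1996).

## 3 Minimax Framework

This section fixes the model, defines the transport index, and states the main characterization. Proofs appear in the appendices.

### 3.1 Setup and Notation

The source $G$, on node set $V$, and the target $G^*$ are known simple graphs. Isolated nodes have no neighbour treatment and are deleted from both. Write $N(i)$ for the neighbours of $i$ and $d_i$ for its degree. Let $V_k$ be the set of source nodes of degree $k$, and $q_k$ the fraction of target nodes of degree $k$.

Node $i$ has covariates $Z_i$, neighbour average $\bar Z_i$, and context $w_i=(Z_i,d_i,\bar Z_i)$. We omit the mean-normalised degree used by Du et al., since including it beside the degree destroys overlap whenever the mean degrees differ.

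The treatment pair is $A_i=(T_i,E_i)$. Here $T_i$ is binary, and $E_i$ is a known function of $d_i$ and the fraction of treated neighbours. We contrast two distinct pairs $\alpha_1$ and $\alpha_0$, which covers direct, spillover, and total effects.

**Assumption 1 (Outcomes).** The covariates in both networks are i.i.d. from a law $P$ on $\mathbb R^p$. Outcomes are $Y_i=\psi(A_i,w_i,\xi_i)\in[-1,1]$, where the $\xi_i$ are i.i.d. standard normal and independent of covariates and treatments. The dimension $p$, the law $P$, and the measurable function $\psi$ are unrestricted.

**Assumption 2 (Treatment overlap).** Source treatments are i.i.d. Bernoulli and independent of the covariates. For every degree $k$ in the source, the known probabilities $\pi_k(\alpha)=\Pr(A_i=\alpha)$, $i\in V_k$, satisfy $\pi_k(\alpha_0),\pi_k(\alpha_1)\ge\delta$.

For example, use fair coins and call the neighbour treatment low or high when the treated fraction is below or above $1/2$. Contrasts involving these levels have $\delta=1/8$. We do not require every target degree to occur in the source.

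### 3.2 Effect Definition and Problem Formulation

Let $w$ be the random context of a node of degree $k$. Define
$$
\tau_k=\mathbb E[\psi(\alpha_1,w,\xi)-\psi(\alpha_0,w,\xi)],\qquad \tau=\sum_kq_k\tau_k .
$$
This is the transport formula of Du et al., with covariates integrated against their population law.

**Problem formulation.** An estimator sees both graphs, all covariates, and the source treatments and outcomes. We seek
$$
\mathfrak R(G\to G^*)=\inf_{\hat\tau}\ \sup_{p,P,\psi}\ \big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}.
$$

### 3.3 The Transport Index

A node can respond to interactions of any order among itself and its neighbours. A profile records the size and direction of those interactions.

**Definition 1 (Profile).** A profile $x$ consists of Euclidean vectors $x_{k,b,s}$, for source degrees $k$, $b\in\{0,1\}$, and $0\le s\le k$. They satisfy $x_{k,0,0}=0$ and $\sum_{b,s}\|x_{k,b,s}\|^2\le1$ for each $k$. For $S\subseteq N(i)\cup\{i\}$, put
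$$
x_i(S)=\binom{d_i}{s}^{-1/2}x_{d_i,b,s},\qquad b=|S\cap\{i\}|,\quad s=|S\cap N(i)|.
$$
For other sets $S$, put $x_i(S)=0$.

Let $Q^x_{ij}=\sum_S\langle x_i(S),x_j(S)\rangle$. The set $\mathcal Q$ of these positive semidefinite matrices is compact and convex, being a linear image of the set of Gram matrices of profiles.

**Definition 2 (Transport index).** For weights $a\in\mathbb R^V$, write $a(V_k)=\sum_{i\in V_k}a_i$ and
$$
\|a\|_G^2=\|a\|_2^2+\max_{Q\in\mathcal Q}a^\top Qa,\qquad B(a)=\sum_k|q_k-a(V_k)|.
$$
The transport index is
$$
\Gamma(G\to G^*)=\min_a\ \{B(a)+\|a\|_G\}. \tag{1}
$$

### 3.4 Minimax Error of Transport

Given weights $a$, define
$$
\hat\tau_a=\sum_ia_iH_iY_i,\qquad H_i=\frac{\mathbf 1\{A_i=\alpha_1\}}{\pi_{d_i}(\alpha_1)}-\frac{\mathbf 1\{A_i=\alpha_0\}}{\pi_{d_i}(\alpha_0)} .
$$

**Theorem 1 (Minimax transport).** Fix any $G$ and $G^*$, and let Assumption 1 hold.

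(a) Under Assumption 2, if $a$ attains (1), then $\hat\tau_a$ has root mean squared error at most $2\Gamma/\sqrt\delta$.

(b) Let $P$ be uniform on $\{-1,1\}^p$, with $p$ sufficiently large in terms of the two networks. For every estimator and every assignment design, including designs that use the covariates, some $\psi$ with values in $\{-1,1\}$ gives
$$
\Pr(|\hat\tau-\tau|\ge\Gamma)\ge0.15 .
$$

Under both assumptions, therefore,
$$
\Gamma/3\ \le\ \mathfrak R(G\to G^*)\ \le\ 2\Gamma/\sqrt\delta .
$$

Part (b) also holds with a scalar discrete covariate. Replace $Z\in\{-1,1\}^p$ by $\sum_lM^{-l}Z^l$, where the integer $M$ exceeds twice every degree. The degree and the scalar neighbour average then determine all $p$ coordinate averages.

Covariate shift with a known bounded ratio changes only the constant. Suppose that, at each degree, the target law of $(Z_i,\bar Z_i)$ has a known density $r_k\le R$ relative to the source law. Multiplying $H_i$ by this density gives (a) with $\delta/R$ in place of $\delta$, by the same proof.

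The theorem identifies the weakest dependence condition that can support a uniform root-$n$ rate.

**Corollary 1 (Limited dependence).** Take a sequence of network pairs with $|V|=n$, under Assumptions 1 and 2 with fixed $\delta$.

- If $\Gamma=O(n^{-1/2})$, the root-$n$ rate is attainable without an outcome model.
- If $\sqrt n\,\Gamma\to\infty$, no estimator attains it uniformly. This remains true given exact propensities and an outcome model with uniform error at most $\epsilon_n$, for a suitable $\epsilon_n\to0$.

*Proof.* The first claim is Theorem 1(a). For the second, multiply the outcomes in (b) by $\epsilon_n=(\sqrt n\,\Gamma)^{-1/2}$. The zero function is then an outcome model of the stated accuracy, and the propensities depend only on the graphs and the design. With probability at least $0.15$, the error is at least $\epsilon_n\Gamma\gg n^{-1/2}$. ∎

In the second case the product of the nuisance errors is zero, so no product-rate condition can substitute for a condition on $\Gamma$.

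## 4 Method

We now explain how to compute the index, how to bound it by hand, and how to choose a source that makes it small.

### 4.1 Computing the Index

For a vector $u$ indexed by the degrees in either network, let $v(u)_i=u_{d_i}$ for $i\in V$.

**Proposition 1 (Dual form).**
$$
\Gamma=\max\Big\{\sum_kq_ku_k:\ 0\le u_k\le1,\ Q\in\mathcal Q,\ v(u)^\top(I+Q)^{-1}v(u)\le1\Big\}.
$$

By a Schur complement, this is a semidefinite program of polynomial size in $u$ and the Gram matrix of the profile. Its coefficients are explicit. Put $y_{k,b,s}=\binom ks^{-1/2}x_{k,b,s}$. Distinct nodes $i,j$ with $c$ common neighbours have
$$
Q^x_{ij}=\sum_{s=0}^c\binom cs\sum_{b,b'}\langle y_{d_i,b,s+b'},\,y_{d_j,b',s+b}\rangle .
$$
Here $b,b'$ range over $\{0,1\}$ if the nodes are adjacent, and are zero otherwise.

### 4.2 Bounds from Node Loads

The *load* on node $j$ is $L_j(a)=\sum_{i\in N(j)}|a_i|/\sqrt{d_i}$. It measures how much the estimate can depend on $j$ through its neighbours.

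**Lemma 1 (Loads).**

(a) $\|a\|_G\le2\|a\|_2+\|L(a)\|_2$.

(b) If one node is adjacent to every source node whose degree lies in a set $\mathcal D$, then $\Gamma\ge\sum_{k\in\mathcal D}q_k/\sqrt k$.

(c) If $|V|\le n$, then $\Gamma\ge\Lambda_n:=\sum_kq_k\min\{1,\sqrt{k/n}\}\ge n^{-1/2}$.

This settles the example of the introduction. For the first town, (b) with $\mathcal D=\{1\}$ gives $\Gamma\ge4/9$. For the second, spread mass $q_1$ evenly over the matching and mass $q_2$ evenly over the cycle. Then $B(a)=1/n$, and (a) gives $\Gamma=O(n^{-1/2})$.

### 4.3 Choosing the Source

**Theorem 2 (Best source).** For every target and every $n\ge4$,
$$
\Lambda_n\ \le\ \min_{G:\,|V|\le n}\Gamma(G\to G^*)\ \le\ 8\Lambda_n .
$$

When the target degrees are at most $n$, the best achievable index is thus of order $n^{-1/2}\sum_kq_k\sqrt k$. In particular, every target of bounded mean degree has a source with root-$n$ error, whatever its hubs.

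## 5 Scale-Free Networks

We evaluate the index on a standard model of networks with hubs. We then compare sources for a fixed target, and compare the minimax rate with TranCE.

### 5.1 Network Model

In the model $\mathrm{CL}(n,\beta)$ of Chung and Lu (2002), node $i\le n$ has weight $\omega_i=(n/i)^{1/(\beta-1)}$. Edges are independent, with probabilities $p_{ij}=\min\{1,\omega_i\omega_j/n\}$. The degrees follow a power law with exponent $\beta$. The graphs are drawn once, and all risks are conditional on them.

### 5.2 Main Result

**Theorem 3 (Scale-free transport).** Fix $\beta,\beta^*\in(2,3)$. Let $G\sim\mathrm{CL}(n,\beta)$ and $G^*\sim\mathrm{CL}(n,\beta^*)$ have any joint law. Put
$$
\rho_{\rm deg}=\frac{\beta^*-1}{\beta},\qquad
\rho_{\rm hub}=\frac{(\beta-2)(\beta^*-\frac12)}{\beta-1},\qquad
\rho=\min\{\tfrac12,\rho_{\rm deg},\rho_{\rm hub}\}.
$$
For each $\eta>0$ there are $c,C>0$ such that, for large $n$, with probability at least $1-\eta$,
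$$
c\,n^{-\rho}\le\Gamma(G\to G^*)\le C\,n^{-\rho}.
$$
If $\min\{\rho_{\rm deg},\rho_{\rm hub}\}=1/2$, the upper bound carries an extra factor $\log n$.

Under Assumptions 1 and 2 with fixed $\delta$, the same bounds hold for $\mathfrak R$. The lower bound on $\mathfrak R$ already holds with one binary covariate, whose success probability may depend on $n$.

The exponent $\rho_{\rm deg}$ reflects target degrees that are absent from the source. The exponent $\rho_{\rm hub}$ arises even under perfect overlap.

To see where $\rho_{\rm hub}$ comes from, let $k_0=n^{(\beta-2)/(\beta-1)}$. Every source node with degree well above $k_0$ is adjacent to the largest hub. That hub's covariates can shift the mean outcome of all nodes with degree of order $k_0$ by about $k_0^{-1/2}$. Those degrees have target mass about $k_0^{1-\beta^*}$, and the product is $n^{-\rho_{\rm hub}}$.

For the upper bound, we estimate $\tau_k$ using only nodes whose neighbours all have weight $O(k^{1/(\beta-2)})$.

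### 5.3 The Closest Source Need Not Be Best

Apart from its boundary, the root-$n$ region is
$$
2+\frac1{2(\beta^*-1)}<\beta<2(\beta^*-1).
$$
The source needs a tail heavy enough to cover the target's degrees, and light enough that its hubs can be avoided.

**Corollary 2 (Choice of source).** Let $G^*\sim\mathrm{CL}(n,\beta^*)$ with $\beta^*\in(2,3)$, under Assumptions 1 and 2 with fixed $\delta$.

(a) With $G=G^*$, the minimax error has order $n^{-1/2}$ if $\beta^*>(3+\sqrt3)/2\approx2.366$. Below this value, its exponent is
$$
\frac{(\beta^*-2)(\beta^*-\frac12)}{\beta^*-1}<\frac12 .
$$

(b) With $G\sim\mathrm{CL}(n,1+\sqrt2)$, the exponent is $\min\{\frac12,(\sqrt2-1)(\beta^*-1)\}$. This is strictly larger than the exponent in (a) whenever $\beta^*<(3+\sqrt3)/2$.

*Proof.* If $\beta=\beta^*$, then $\rho_{\rm deg}>1/2$, and $\rho_{\rm hub}>1/2$ exactly when $2(\beta^*-2)(\beta^*-1)>1$. This gives (a).

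If $\beta=1+\sqrt2$, both $\rho_{\rm deg}$ and $\rho_{\rm hub}$ are increasing affine functions of $\beta^*$. Both equal $1/2$ at $\beta^*=(3+\sqrt2)/2$, and $\rho_{\rm deg}$ has the larger slope. This gives the formula in (b). For $\beta^*\le(3+\sqrt2)/2$, the exponent in (a) is below $0.3$ and the one in (b) exceeds $0.41$. For larger $\beta^*$, the exponent in (b) is $1/2$. ∎

Hence no structural gap that is smallest at $G=G^*$ can rank sources by minimax error. This is a worst-case statement, and it is compatible with the correlations that Du et al. observe for their simulated mechanism.

### 5.4 Comparison with TranCE

TranCE averages fitted contrasts over the realized target contexts. That average inherits the fluctuations of the target's hubs.

**Proposition 2 (TranCE with exact nuisances).** Let $G^*\sim\mathrm{CL}(n,\beta^*)$ with $\beta^*\in(2,3)$. Let each covariate be one fair sign, and let the outcome be $\bar Z_i$ under $\alpha_1$ and zero otherwise. Give TranCE the exact outcome model and any finite correction weights.

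With probability tending to one, its root mean squared error for $\tau$ is at least $c\,n^{-(\beta^*-2)/(\beta^*-1)}$. The coverage of its Wald interval tends to zero in probability.

When $\beta=\beta^*$, this exponent is strictly below $\rho$ throughout $(2,3)$. The limited-dependence condition of Du et al. must therefore exclude all these networks, although Theorem 3 allows the root-$n$ rate on many of them.

| Target exponent $\beta^*$ | TranCE (at most) | Minimax, $G=G^*$ | Minimax, $\beta=1+\sqrt2$ | Minimax, best source |
|---|---|---|---|---|
| 2.10 | 0.091 | 0.145 | 0.456 | 0.5 |
| 2.25 | 0.200 | 0.350 | 0.5 | 0.5 |
| 2.50 | 0.333 | 0.5 | 0.5 | 0.5 |

*Table 1: Exponents $r$ in the error $n^{-r}$, computed from the results above. Larger is better.*

## 6 Conclusion

Under our two assumptions, one semidefinite program determines the minimax error of transport between any two networks, up to constants depending on the overlap. On Chung–Lu networks it reveals a critical exponent, below which the target is not its own best source.

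The results have limits. They concern the population effect, and they take the worst case over covariate laws and over the dependence on degree. Smoothness restrictions could permit faster rates. The upper bounds need independent covariates and give rates rather than limit distributions. A logarithmic gap remains on the boundary in Theorem 3.

## Appendix A: Proofs of Proposition 1 and Theorem 1

### A.1 The Dual Form

We use the minimax theorem of Sion (1958): infimum and supremum commute for a continuous convex–concave function on a product of convex sets, one of which is compact.

Write $v=v(u)$. Since $B(a)=\max_{|u_k|\le1}\{\sum_kq_ku_k-a^\top v\}$, the theorem gives
$$
\Gamma=\max\Big\{\sum_kq_ku_k:\ |u_k|\le1,\ \ a^\top v\le\|a\|_G\text{ for all }a\Big\}.
$$
By homogeneity, the last constraint is equivalent to $\sup_a\{2a^\top v-\|a\|_G^2\}\le1$. A second application gives
$$
\sup_a\min_{Q\in\mathcal Q}\{2a^\top v-a^\top(I+Q)a\}=\min_{Q\in\mathcal Q}v^\top(I+Q)^{-1}v .
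$$

If $u_k<0$, change the signs of $u_k$ and of all $x_{k,b,s}$. This conjugates $I+Q^x$ by a diagonal sign matrix and applies the same matrix to $v$. The constraint is preserved and the objective does not decrease. We may therefore take $u\ge0$. ∎

### A.2 The Upper Bound

We have $\mathbb E[H_iY_i]=\tau_{d_i}$ and $|\tau_k|\le2$, so the bias is at most $2B(a)$.

The variables $X_j=(Z_j,T_j,\xi_j)$ are i.i.d. Moreover $H_iY_i=f_{d_i}(X_i;X_{N(i)})$, where $f_k$ is symmetric in its last $k$ arguments and has second moment at most $\nu=2/\delta$.

In the Hoeffding decomposition of $f_k$, let $h_{k,b,s}$ be the kernel of a component involving $s$ neighbours and, if $b=1$, the node itself. Components on different node sets are orthogonal, and
$$
\sum_{(b,s)\ne(0,0)}\binom ks\|h_{k,b,s}\|^2\le\nu .
$$
Write $h=\tilde h+g$, where $\tilde h$ is the average of $h$ over all permutations of its arguments. Then $g$ is orthogonal to every symmetric function. It vanishes unless $b=1$ and $s\ge1$.

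*Symmetric parts.* Regard all kernels as vectors in the direct sum of their $L^2$ spaces. Then $x_{k,b,s}=\nu^{-1/2}\binom ks^{1/2}\tilde h_{k,b,s}$, with $x_{k,0,0}=0$, is a profile. The symmetric parts contribute
$$
\nu\sum_S\Big\|\sum_ia_ix_i(S)\Big\|^2=\nu\,a^\top Q^xa
$$
to the variance of $\hat\tau_a$.

*Remaining parts.* Fix $S$ with $|S|=r\ge2$. Its remaining component has the form $\sum_{i\in S}g_i(X_i;X_{S\setminus i})$. Here $g_i=a_ig_{d_i,1,r-1}$ if $S\subseteq N(i)\cup\{i\}$, and $g_i=0$ otherwise.

Each $g_i$ is symmetric in its last $r-1$ arguments and has zero symmetrization. Hence $\sum_{l\in S}g_j(X_l;X_{S\setminus l})=0$ for every $j$. By exchangeability, for $i\ne j$,
$$
\mathbb E\big[g_i(X_i;X_{S\setminus i})\,g_j(X_j;X_{S\setminus j})\big]=-\frac{\langle g_i,g_j\rangle}{r-1}.
$$
The second moment of the component is therefore
$$
\frac r{r-1}\sum_i\|g_i\|^2-\frac1{r-1}\Big\|\sum_ig_i\Big\|^2\le2\sum_i\|g_i\|^2 .
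$$
Summing over $S$ gives at most $2\nu\|a\|_2^2$.

Thus $\operatorname{Var}\hat\tau_a\le2\nu\|a\|_G^2$. The root mean squared error is at most $2B(a)+2\delta^{-1/2}\|a\|_G\le2\Gamma/\sqrt\delta$. ∎

### A.3 The Lower Bound

Take an optimal $u$ and $Q=Q^x$ in Proposition 1, with $x$ in $\mathbb R^r$, and write $v=v(u)$. Set $x_{k,b,s}=0$ for degrees absent from the source.

*The mechanisms.* For each covariate coordinate $l\le p$, define
$$
\varphi^l_i=\sum_Sx_i(S)\prod_{j\in S}Z_j^l .
$$
This is symmetric in the neighbours' signs, so it depends on them only through their average. Hence $\varphi_i^l=\varphi^l(w_i)$ for a function $\varphi^l$ of the context alone. Orthonormality of the products gives $\mathbb E\varphi_i^l=0$ and $\mathbb E\langle\varphi_i^l,\varphi_j^l\rangle=Q_{ij}$.

Draw independent $\gamma_1,\gamma_2,\ldots\sim N(0,I_r)$ and a fair sign $\zeta$. Put $F_\gamma(w)=p^{-1/2}\sum_{l\le p}\langle\gamma_l,\varphi^l(w)\rangle$. For a context of degree $k$, let
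$$
\psi(\alpha_1,w,\xi)=-\psi(\alpha_0,w,\xi)=\operatorname{sign}\big(\zeta u_k+F_\gamma(w)+\xi\big),
$$
with $\operatorname{sign}(0)=1$. Let $\psi=1$ at all other pairs. Each value of $(\zeta,\gamma)$ gives a mechanism allowed by Assumption 1.

*The effects are separated.* Fix $k$ and put $\kappa_k=\sum_{b,s}\|x_{k,b,s}\|^2\le1$. Given $\gamma$, the summands of $F_\gamma(w)$ are independent and centred. Almost surely in $\gamma$, their total variance
$$
p^{-1}\sum_l\sum_{b,s}\langle\gamma_l,x_{k,b,s}\rangle^2
$$
tends to $\kappa_k$. They are also bounded by a constant times $\max_{l\le p}\|\gamma_l\|/\sqrt p$, which tends to zero.

By Lindeberg's theorem, $F_\gamma(w)+\xi$ converges in law to $N(0,1+\kappa_k)$ as $p\to\infty$. Concavity of $\Phi$ on $[0,\infty)$ then gives
$$
\lim_p\zeta\tau_k=2\Big(2\Phi\big(u_k/\sqrt{1+\kappa_k}\big)-1\Big)\ge2u_k\big(2\Phi(1/\sqrt2)-1\big)\ge1.04\,u_k .
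$$
Since $\sum_kq_ku_k=\Gamma>0$, we obtain $\Pr(\zeta\tau\ge\Gamma)\to1$.

*The sign cannot be recovered.* Reveal all covariates and the vector $W_i=\zeta v_i+F_\gamma(w_i)+\xi_i$. These determine every potential outcome in the source, so they suffice to simulate the data under any design.

Given the covariates and $\zeta$, we have
$$
W\sim N(\zeta v,I+\hat Q),\qquad \hat Q_{ij}=p^{-1}\sum_l\langle\varphi_i^l,\varphi_j^l\rangle\to Q_{ij}\quad\text{almost surely}.
$$
The best test of $\zeta$ has error probability $\mathbb E\,\Phi\big(-(v^\top(I+\hat Q)^{-1}v)^{1/2}\big)$. Its limit is at least $\Phi(-1)>0.158$.

If $\zeta\tau\ge\Gamma$ and $|\hat\tau-\tau|<\Gamma$, then $\hat\tau$ has sign $\zeta$. So for all large $p$, uniformly over designs and estimators, the prior probability of $|\hat\tau-\tau|\ge\Gamma$ is at least $0.15$. Some $(\zeta,\gamma)$ attains this bound. Finally, $\sqrt{0.15}>1/3$. ∎

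## Appendix B: Proofs of Lemma 1 and Theorem 2

**Lemma 1(a).** For a profile $x$, let $\theta_{ij}^2=\sum_{S\ni j}\|x_i(S)\|^2/|S|$. Then $\sum_j\theta_{ij}^2\le1$, and $\theta_{ij}$ is the same for all $j\in N(i)$. So $\theta_{ii}\le1$, $\theta_{ij}\le d_i^{-1/2}$ for $j\in N(i)$, and $\theta_{ij}=0$ otherwise. By Minkowski's inequality,
$$
a^\top Q^xa=\sum_j\sum_{S\ni j}\frac1{|S|}\Big\|\sum_ia_ix_i(S)\Big\|^2\le\sum_j\Big(\sum_i|a_i|\theta_{ij}\Big)^2\le\sum_j(|a_j|+L_j)^2 .
$$
The triangle inequality finishes the proof.

**Lemma 1(b, c).** Take a scalar profile whose only nonzero entries are $x_{k,0,1}=s_k\in[-1,1]$. It gives
$$
\|a\|_G^2\ge\sum_j\Big(\sum_{i\in N(j)}\frac{a_is_{d_i}}{\sqrt{d_i}}\Big)^2 .
$$
For (b), let $s_k$ be the sign of $a(V_k)$ on $\mathcal D$ and zero elsewhere. The term of the common neighbour gives $\|a\|_G\ge\sum_{k\in\mathcal D}|a(V_k)|/\sqrt k$.

For (c), use these signs at every degree. Cauchy–Schwarz over $j$ gives $\|a\|_G\ge\sum_k|a(V_k)|\sqrt{k/n}$.

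In both cases, add $B(a)$ and use $|q-z|+t|z|\ge q\min\{1,t\}$ for $q,t\ge0$. ∎

**Theorem 2.** The lower bound is Lemma 1(c). For the upper bound, take $m=\lfloor n/2\rfloor$ right nodes, each with estimator weight zero. For each $k\le n/4$ with $q_k>0$, add $\lceil nq_k/4\rceil$ left nodes that share the weight $q_k$ equally. There are at most $n/2$ left nodes, and $\|a\|_2^2\le4/n$.

Join each of these left nodes to an independent uniform $k$-subset of the right nodes. Only right nodes carry load. Adding their squared means and their variances gives
$$
\mathbb E\|L\|_2^2\le\frac1m\Big(\sum_{k\le n/4}q_k\sqrt k\Big)^2+\|a\|_2^2 .
$$
Some realization satisfies this bound. Since $m\ge n/4$, Lemma 1(a) gives
$$
\Gamma\le\sum_{k>n/4}q_k+2\sum_{k\le n/4}q_k\sqrt{k/n}+\frac6{\sqrt n}\le8\Lambda_n .\qquad∎
$$

## Appendix C: Proof of Theorem 3

Throughout, $n$ is large and implicit constants depend only on $\beta$ and $\beta^*$.

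### C.1 Preliminaries

For $y\ge1$, the weights satisfy
$$
\#\{i:\omega_i\ge y\}=\lfloor ny^{1-\beta}\rfloor,\qquad\sum_{\omega_i\ge y}\omega_i\lesssim ny^{2-\beta},\qquad\sum_{\omega_i\le y}\omega_i^2\lesssim ny^{3-\beta}. \tag{2}
$$
More than $n/2$ nodes have weight below $2$; call them *small*. Edges to small nodes give the lower bounds in $\mathbb Ed_i\asymp\operatorname{Var}d_i\asymp\omega_i$, and (2) gives the upper bounds.

Let $D$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2>0$. We use two known facts. First, with $\phi$ the normal density and $C$ universal,
$$
\sup_k\big|\Pr(D=k)-\sigma^{-1}\phi((k-\mu)/\sigma)\big|\le C\sigma^{-2} \tag{3}
$$
(Platonov's bound; see Pitman 1997). Second, $D$ is unimodal, with modes within one of $\mu$ (Darroch 1964). These imply
$$
\Pr(D=k)\lesssim\sigma^{-1},\qquad\Pr(D=k)\le\frac{8\sigma^2}{|k-\mu|^3}\quad\text{if }|k-\mu|\ge4. \tag{4}
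$$
For the second bound, consider the integers between $k$ and $(k+\mu)/2$. There are at least $|k-\mu|/2$ of them, each is at least as likely as $k$, and Chebyshev's inequality bounds their total probability.

**Lemma 2 (Degree counts).** Let $n_k$ count the nodes of degree $k$ in $\mathrm{CL}(n,\beta)$.

(a) $\mathbb E\sum_{l\ge k}n_l\lesssim nk^{1-\beta}$ for $k\ge1$.

(b) $\mathbb En_k^2\lesssim(nk^{-\beta})^2$ for $1\le k\le n^{1/\beta}$.

(c) For constants $c$ and $C_0$, the following hold with probability tending to one. At least $cn$ nodes are non-isolated. Every node has $d_i\le C_0\max\{\omega_i,\log^2n\}$. Every node with $\omega_i\ge\log^2n$ has $d_i\ge\omega_i/4$.

*Proof.* (a) There are $O(nk^{1-\beta})$ nodes with $\mathbb Ed_i\ge k/2$. By Chebyshev's inequality, the others contribute $O(nk^{-2})$, which is smaller because $\beta<3$.

(b) We first show $\mathbb En_k\lesssim nk^{-\beta}$ for $1\le k\le2n^{1/\beta}$. This is trivial for $k<8$. Otherwise, by (4), nodes with $\mathbb Ed_i\le k/2$ contribute $O(nk^{-3})$. Nodes with $\mathbb Ed_i\ge2k$ contribute $O(nk^{1-\beta}k^{-2})$.

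The remaining nodes have $\omega_i\asymp k$. Their mean degrees lie within one of $\lambda(\omega_i)$, where $\lambda(y)=\sum_j\min\{1,y\omega_j/n\}$. The small nodes give $\lambda$ slope at least $1/2$ on $[0,n/2]$. By (2), each unit interval therefore contains $O(nk^{-\beta})$ of these means. By (4), their contribution is at most a constant times
$$
nk^{-\beta}\sum_{t\ge0}\min\{k^{-1/2},k(1+t)^{-3}\}\lesssim nk^{-\beta}.
$$

For $i\ne j$, condition on the edge $ij$. The remaining degrees are independent, so
$$
\Pr(d_i=d_j=k)\le\Pr(|d_i-k|\le1)\Pr(|d_j-k|\le1).
$$
Thus $\mathbb En_k^2\le M+M^2$, where $M=\mathbb E(n_{k-1}+n_k+n_{k+1})\lesssim nk^{-\beta}$. Since $nk^{-\beta}\ge1$, this proves (b).

(c) The degree bounds follow from Chernoff's inequality and a union bound. For the first claim, split the nodes into two halves. Nodes in the first half independently have a neighbour in the second, each with probability bounded below. ∎

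### C.2 Transport to One Degree

Let $\Gamma_k$ be the value of (1) when $q$ is the point mass at $k$. Taking $a=0$ gives $\Gamma_k\le1$. The triangle inequality gives $\Gamma\le\sum_kq_k\Gamma_k$.

**Lemma 3.** For $1\le k\le n^{1/\beta}$,
$$
\mathbb E\Gamma_k^2\lesssim\frac{k^\beta}n+\min\Big\{\frac{k^{1/(\beta-2)}}n,\ \Big(\frac kn\Big)^{\beta-2}\Big\}.
$$

*Proof.* Let $J=\{j:\omega_j\le Mk^{1/(\beta-2)}\}$. By (2), a large constant $M\ge3$ ensures $(3k/n)\sum_{j\notin J}\omega_j\le1/2$. A node of weight at most $3k$ then has no neighbour outside $J$ with probability at least $1/2$. Let $D_i$ count the neighbours of $i$ in $J$.

*Candidates.* We construct a deterministic set $\mathcal I$ of nodes of weight at most $3k$ such that
$$
|\mathcal I|\asymp nk^{1/2-\beta},\qquad\Pr(D_i=k)\asymp k^{-1/2}\quad(i\in\mathcal I).
$$
Suppose first that $k$ exceeds a large constant. The function $\lambda_J(y)=\sum_{j\in J}\min\{1,y\omega_j/n\}$ has bounded Lipschitz constant, and is at least $y/2$ on $[0,n]$. So $\lambda_J(y_k)=k$ for some $y_k\asymp k$ with $y_k\le2k$.

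Take $\mathcal I=\{i:y_k\le\omega_i<y_k+\sqrt k\}$. Its size follows from (2), since $nk^{1/2-\beta}\ge\sqrt k$. Each $D_i$ has mean $k+O(\sqrt k)$ and variance of order $k$, so (3) gives the probability estimate.

For bounded $k$, let $\mathcal I$ be the set of small nodes. Then $D_i$ has mean of order one and summand probabilities $O(1/n)$, so Poisson approximation gives the estimate.

*Selected nodes.* Let $\chi_i$ indicate that $D_i=k$ and $N(i)\subseteq J$. Put $U=\{i\in\mathcal I:\chi_i=1\}\subseteq V_k$ and $m=nk^{-\beta}$. Edges into $J$ and outside $J$ are independent, so $\mathbb E|U|\asymp m$.

By (4), conditioning on at most two edge indicators at $i$ leaves $\Pr(\chi_i=1\mid\cdot)\lesssim k^{-1/2}$. For distinct $i,i'\in\mathcal I$, the variables $\chi_i$ and $\chi_{i'}$ are independent given the indicator $e_{ii'}$ of the edge between them. Hence $\operatorname{Cov}(\chi_i,\chi_{i'})\lesssim p_{ii'}/k\lesssim k/n$, and
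$$
\operatorname{Var}|U|\lesssim m+m^2k^2/n\lesssim m .
$$
So $|U|\ge\mathbb E|U|/2$ except with probability $O(1/m)$.

*Loads.* Let $i,i'\in\mathcal I$ and $j\in J$ be distinct. Conditioning on $e_{ii'}$, $e_{ij}$, and $e_{i'j}$ gives $\mathbb E[\chi_i\chi_{i'}e_{ij}e_{i'j}]\lesssim p_{ij}p_{i'j}/k$. Nodes outside $J$ have no neighbour in $U$. Therefore
$$
\mathbb E\sum_j|N(j)\cap U|^2\lesssim km+m^2\Sigma,\qquad\Sigma=\sum_{j\in J}\min\{1,k\omega_j/n\}^2 .
$$
When $|U|\ge\mathbb E|U|/2$, take uniform weights on $U$, so that $B(a)=0$ and $L_j=|N(j)\cap U|/(|U|\sqrt k)$. Otherwise use $\Gamma_k\le1$. Lemma 1(a) gives
$$
\mathbb E\Gamma_k^2\lesssim 1/m+\Sigma/k .
$$
Finally, apply (2) in two ways. Bounding each minimum by $k\omega_j/n$ gives $\Sigma/k\lesssim k^{1/(\beta-2)}/n$. Splitting the sum at $\omega_j=n/k$ gives $\Sigma/k\lesssim(k/n)^{\beta-2}$. ∎

### C.3 The Upper Bound

Let $n_k^*$ be the target degree counts. Put $K=n^{1/\max\{\beta,\beta^*\}}$ and $k_0=n^{(\beta-2)/(\beta-1)}$. By Lemma 2(c), $q_k\lesssim n_k^*/n$ for all $k$, with probability tending to one.

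Cauchy–Schwarz and Lemma 2(a, b) give, under any joint law of the graphs,
$$
\mathbb E\sum_k\frac{n_k^*}n\Gamma_k\lesssim K^{1-\beta^*}+\sum_{k\le K}k^{-\beta^*}(\mathbb E\Gamma_k^2)^{1/2}.
$$
The first term is at most $n^{-\rho}$. By Lemma 3, the sum is bounded by a constant times the total of
$$
n^{-1/2}\sum_{k\le n^{1/\beta}}k^{\beta/2-\beta^*}\lesssim n^{-1/2}+n^{-\rho_{\rm deg}},
$$
$$
n^{-1/2}\sum_{k\le k_0}k^{\frac1{2(\beta-2)}-\beta^*}\lesssim n^{-1/2}+n^{-\rho_{\rm hub}},
$$
$$
\sum_{k>k_0}k^{-\beta^*}(k/n)^{(\beta-2)/2}\lesssim n^{-\rho_{\rm hub}} .
$$
Here we used $k_0^{1/(\beta-2)}/n=(k_0/n)^{\beta-2}=1/k_0$ and $k_0^{1/2-\beta^*}=n^{-\rho_{\rm hub}}$.

The first sum gains a factor $\log n$ when $\rho_{\rm deg}=1/2$, and the second when $\rho_{\rm hub}=1/2$. That factor is absorbed if $\rho<1/2$. Markov's inequality completes the upper bound.

### C.4 The Lower Bounds

Lemma 1(c) gives $\Gamma\ge n^{-1/2}$. For the other two bounds we use windows $\mathcal D=[K,8C_0K]$, where now $\log^2n\le K=O(\sqrt n)$ and $C_0$ serves for both graphs. By Lemma 2(c), all target nodes with weight in $[4K,8K)$ have degree in $\mathcal D$. So, with probability tending to one,
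$$
\sum_{k\in\mathcal D}n_k^*\gtrsim nK^{1-\beta^*}. \tag{5}
$$

*Hubs.* Take $K=2C_0k_0$, and note that $k_0=n/\omega_1$. By Lemma 2(c), every source node with degree in $\mathcal D$ has weight at least $k_0$. Node $1$ has degree at least $\omega_1/4$, which lies above $\mathcal D$. Every source node with degree in $\mathcal D$ is therefore adjacent to node $1$, since its edge probability equals one. Lemma 1(b) and (5) give
$$
\Gamma\gtrsim k_0^{1/2-\beta^*}=n^{-\rho_{\rm hub}}.
$$

*Absent degrees.* This bound is needed only if $\rho_{\rm deg}<1/2$, which forces $\beta^*<\beta$. Take $K=Mn^{1/\beta}$ for a constant $M$. Then $\mathcal D$ lies below $n^{1/\beta^*}$ for large $n$.

Let $\mathcal D'$ be the set of degrees in $\mathcal D$ that occur in the source. Lemma 2(a) gives $\mathbb E|\mathcal D'|\lesssim M^{-\beta}K$. By Cauchy–Schwarz and Lemma 2(b),
$$
\mathbb E\sum_{k\in\mathcal D'}n_k^*\le\Big(\mathbb E|\mathcal D'|\sum_{k\in\mathcal D}\mathbb E(n_k^*)^2\Big)^{1/2}\lesssim M^{-\beta/2}nK^{1-\beta^*}.
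$$
Choose $M$ large in terms of $\eta$. By (5) and Markov's inequality, with probability at least $1-\eta/2$, degrees absent from the source carry target mass at least $c_\eta n^{-\rho_{\rm deg}}$. Every $B(a)$ is at least this mass.

Theorem 1 transfers all these bounds to $\mathfrak R$.

### C.5 One Binary Covariate

In each case below we compare the mechanisms $\zeta=1$ and $\zeta=-1$, with zero outcomes at every pair except $\alpha_1$.

For the rate $n^{-1/2}$, take $\psi(\alpha_1,w,\xi)=\operatorname{sign}(\zeta n^{-1/2}+\xi)$. Then $\zeta\tau\asymp n^{-1/2}$, and every test of $\zeta$ has average error at least $\Phi(-1)$.

For absent degrees, let the outcome be $\zeta$ at those degrees and zero elsewhere. The data do not depend on $\zeta$, and $\zeta\tau$ is the absent mass.

For hubs, use the window with $K=2C_0k_0$ and let $Z_i\in\{0,1\}$ have success probability $t=1/(16C_0K)$. Take
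$$
\psi(\alpha_1,w_i,\xi)=\zeta\,\mathbf 1\{d_i\in\mathcal D,\ \bar Z_i=0\}.
$$
Since $(1-t)^k\ge1/2$ on $\mathcal D$, we have $\zeta\tau\ge\frac12\sum_{k\in\mathcal D}q_k$. If the largest source hub has covariate $1$, every observed outcome is zero. The average mean squared error over $\zeta$ is therefore at least $t\tau^2\gtrsim k_0^{1-2\beta^*}=n^{-2\rho_{\rm hub}}$. ∎

## Appendix D: Proof of Proposition 2

Here $\tau=0$ and every residual vanishes. With $n^*$ non-isolated target nodes, TranCE therefore equals
$$
\frac1{n^*}\sum_j\bar Z_j=\sum_hc_hZ_h,\qquad c_h=\frac1{n^*}\sum_{j\in N(h)}\frac1{d_j}.
$$

Fix $h$, and let $\omega_h^*$ be its weight. With probability tending to one, $G^*-h$ has $O(n)$ edges, and so has at least $n/2$ nodes of bounded degree. Each of these is joined to $h$ independently, with probability at least $\omega_h^*/n$. Chernoff's inequality gives
$$
c_h\gtrsim\omega_h^*/n=h^{-1/(\beta^*-1)}\,n^{-(\beta^*-2)/(\beta^*-1)}.
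$$
The root mean squared error is at least $c_1$, which proves the first claim.

The variance estimate of Du et al. equals $(n^*)^{-2}$ times the centred sum of squares of the $\bar Z_j$, so it is at most $1/n^*$. Coverage thus requires $\sum_hc_hZ_h$ to lie in a fixed interval of length $O(n^{-1/2})$. For any fixed $R$, all of $c_1,\ldots,c_R$ exceed that length with probability tending to one.

Erdős (1945) showed that if $R$ coefficients all exceed the length of an interval, then their sum with independent fair signs lies in that interval with probability at most $\binom R{\lfloor R/2\rfloor}2^{-R}$. Apply this conditionally on the other covariates, and let $R\to\infty$. ∎
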